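\documentclass[10pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{protocol}{Protocol}
\newtheorem*{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dyad}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{A Short Proof of the Communication Advantage\\ of Quantum Dense Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
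Two entangled senders who transmit $n$ qubits each can deliver the sum of their inputs in $\mbb{Z}_{2^n}^2$ to a receiver without error. George and Doolittle proved that, on uniform inputs, the success probability is at most $2^{-n}$ if the entanglement is removed, or if the qubits are replaced by bits, even when the senders then share a non-signaling box. We give a short, self-contained proof of this theorem and of its general form for tightly network codeable groups and unequal message sizes. The upper bound follows from one operator inequality, the reduction criterion, which holds by inspection in each of the weaker networks, and a trace computation known from point-to-point dense coding. It uses no entropies, no channel simulation theorem, and no reduction to another task. A classical coset code attains the bound whenever the group has a subgroup whose index is the smaller of the two message dimensions.
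\end{abstract}

\section{Introduction}

Entanglement can double the amount of classical information that a qubit carries. The basic example is superdense coding \cite{BW}, where the entanglement is shared with the receiver. A similar saving occurs in a network where two senders are entangled only with each other, provided the receiver wants a suitable function of their inputs. By applying Pauli operators to the two halves of a maximally entangled state, the senders can write the sum of their inputs into the outcome of a Bell measurement. This protocol has appeared in entanglement certification \cite{TARGB}, in private information retrieval \cite{SH}, and in a survey of nonclassicality in networks \cite{DLC}.

George and Doolittle \cite{GD} extended the protocol to a class of groups and named it dense network coding. Their main theorem says that its advantage needs both shared entanglement and quantum communication. To prove it, they pass to guessing probabilities and establish an entropy identity for conditionally bijective functions. They then bound unassisted quantum messages using the Frenkel--Weiner simulation theorem \cite{FW}. They bound non-signaling assistance separately, using the structure theorem for semicausal channels \cite{ESW} and a min-entropy chain rule. Their subsequent work on many senders \cite{DG} invokes these two bounds.

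Shorter arguments are known for parts of the theorem. Tavakoli et al.\ \cite[Result~1]{TARGB} treat addition in $\mbb{Z}_d^2$, up to a relabeling of inputs, for unentangled senders with $d$-dimensional messages. They hand one input to the receiver and apply the dimension bound on state discrimination, often called Nayak's bound \cite{Nayak}. Suruga \cite{Suruga} also reduces to one-way communication in a study of asymptotic rates. For non-signaling assistance, one could combine such a reduction with the point-to-point bounds of \cite{CLMW,WY}. This route still consists of a reduction followed by two different converses.

In this work, we prove the upper bound for all of the weaker networks with one computation. In each of them, the joint state $\rho^{x,y}$ of the two messages on inputs $x,y$ satisfies
\[
\rho^{x,y}\le I\otimes\beta^y ,
\]
where $\beta^y$ is the state of the second message. The right side does not depend on $x$, so summing the success probability over $x$ adds the receiver's measurement operators up to the identity, and the bound follows. The inequality is the reduction criterion \cite{HH,CAG}. The summation is the one Chitambar and Leditzky use to show that bound entanglement does not help teleportation or dense coding \cite[Eq.~(21)]{CL}. Our contribution is to observe that it applies directly to the two-sender network, where it covers quantum messages and non-signaling boxes together. We also replace the counting argument for tightness in \cite{GD} by a coset code. The references above are for credit only, as no proof below depends on them.

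\section{Results}

\subsection{Multiaccess Networks and Signaling Dimension}\label{sec:model}

We use the model of \cite{GD}. In a two-sender multiaccess network (MN), Sender~1 holds $x\in\cX$ and transmits a system $A=\mbb{C}^{d_1}$, and Sender~2 holds $y\in\cY$ and transmits $B=\mbb{C}^{d_2}$. The numbers $d_1,d_2$ are the signaling dimensions. The receiver measures the resulting state $\rho^{x,y}$ on $A\otimes B$ with a POVM $\{\Pi_z\}_{z\in\cZ}$. The resources determine which states can occur.
\begin{itemize}
\item \textbf{Quantum MNs, $\mbf{Q}$:} $\rho^{x,y}=\alpha^x\otimes\beta^y$ for states $\alpha^x$ and $\beta^y$.
\item \textbf{Entanglement-assisted quantum MNs, $\mbf{Q}^E$:} $\rho^{x,y}=(\mathcal{E}^x\otimes\mathcal{F}^y)(\tau)$ for local channels $\mathcal{E}^x,\mathcal{F}^y$ and a shared state $\tau$ of any dimension.
\item \textbf{Non-signaling-assisted classical MNs, $\mbf{C}^N$:} $\rho^{x,y}=\sum_{a,b}P(a,b|x,y)\,\dyad{a}\otimes\dyad{b}$, where the marginal of $b$ does not depend on $x$ and the marginal of $a$ does not depend on $y$.
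\item \textbf{Entanglement-assisted classical MNs, $\mbf{C}^E$:} the same, with $P(a,b|x,y)=\Tr[(M^x_a\otimes L^y_b)\tau]$ for local POVMs and a shared state $\tau$.
\item \textbf{Classical MNs, $\mbf{C}$:} the same, with $P(a,b|x,y)=P(a|x)P(b|y)$.
\end{itemize}
A classical decoder, randomized or not, is a diagonal POVM. Since $\sum_aM^x_a=I$ and $\sum_bL^y_b=I$, the distributions in $\mbf{C}^E$ are non-signaling. Thus
\begin{equation}\label{eq:inclusions}
\mbf{C}\subseteq\mbf{C}^E\subseteq\mbf{C}^N,\qquad \mbf{C}\subseteq\mbf{Q}.
\end{equation}

For $f:\cX\times\cY\to\cZ$ and a family $\mbf{S}$, the optimal success probability on uniform inputs is
\begin{equation}\label{eq:success}
P_S^f(\mbf{S}(d_1,d_2))=\sup\ \frac{1}{|\cX||\cY|}\sum_{x,y}\Tr\big[\Pi_{f(x,y)}\,\rho^{x,y}\big],
\end{equation}
where the supremum is over the networks in $\mbf{S}$ with signaling dimensions $d_1,d_2$. Randomness shared by the senders and the receiver only averages the success probabilities of such networks, so it leaves \eqref{eq:success} unchanged. Every result below therefore holds with or without it.

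We call $f$ \emph{doubly conditionally bijective} (DCB) if $f(\cdot,y)$ and $f(x,\cdot)$ are bijections onto $\cZ$ for all $x$ and $y$. In that case $|\cX|=|\cY|=|\cZ|$. The operation of any finite group is DCB.

\subsection{Quantum Dense Network Coding}

A group $G$ of order $d^2$ is \emph{tightly network codeable} (TNC) if there are unitaries $\{U_g\}_{g\in G}$ on $\mbb{C}^d$ and phases $\omega(g,h)$ with
\begin{equation}\label{eq:tnc}
\Tr[U_g^\dagger U_h]=d\,\delta_{g,h},\qquad U_gU_h=\omega(g,h)\,U_{gh}.
\end{equation}
The main example is $\mbb{Z}_d^2$, whose operation we denote by $\oplus_d^2$. Its unitaries are the Weyl operators $W_{q,r}\ket{j}=\zeta^{rj}\ket{j+q}$, where $\zeta=e^{2\pi i/d}$. Indeed, $W_{q,r}W_{s,t}=\zeta^{rs}W_{q+s,r+t}$, and $\Tr[W_{q,r}^\dagger W_{s,t}]=\delta_{q,s}\sum_j\zeta^{(t-r)j}=d\,\delta_{q,s}\delta_{r,t}$.

For a $d\times d$ matrix $K$, write $\ket{K}=d^{-1/2}\sum_{i,j}K_{ij}\ket{i}\ket{j}$. Then $\ket{I}$ is maximally entangled, and $\langle K|L\rangle=\Tr[K^\dagger L]/d$. By \eqref{eq:tnc}, the $d^2$ vectors $\ket{U_g}$ form an orthonormal basis of $\mbb{C}^d\otimes\mbb{C}^d$. The following protocol and its analysis are those of \cite{GD}, included for completeness.

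\begin{protocol}[Dense Network Coding]\label{prot}
The senders share $\ket{I}$ and have inputs $g,h\in G$.
\begin{enumerate}
\item Sender 1 applies $U_g$, Sender 2 applies $U_h^T$, and both transmit their systems.
\item The receiver measures in the basis $\{\ket{U_z}\}_{z\in G}$ and outputs the outcome $z$.
\end{enumerate}
\end{protocol}

\begin{theorem}\label{thm:dnc}
If $f$ is the operation of a TNC group of order $d^2$ and $d_1,d_2\ge d$, then $P_S^f(\mbf{Q}^E(d_1,d_2))=1$.
\end{theorem}
\begin{proof}
The receiver gets $(U_g\otimes U_h^T)\ket{I}=\ket{U_gU_h}=\omega(g,h)\ket{U_{gh}}$, so the outcome is always $gh$.
\end{proof}

\subsection{Communication Advantage of Dense Network Coding}

We now state the main theorem. Its proof is given in full in Section~\ref{sec:methods}.

\begin{theorem}[Communication Advantage]\label{thm:main}
Let $\mbf{S}\in\{\mbf{C},\mbf{C}^E,\mbf{C}^N,\mbf{Q}\}$, let $d_1,d_2\ge1$, and put $m=\min\{d_1,d_2\}$.
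\begin{enumerate}
\item If $f$ is DCB, then $P_S^f(\mbf{S}(d_1,d_2))\le m/|\cZ|$.
\item Equality holds if $f$ is the operation of a group with a subgroup of index $m$. This includes $f=\oplus_d^2$ whenever $m$ divides $d^2$.
\item If $f$ is the operation of a TNC group of order $d^2$ and $d\le d_1,d_2<d^2$, then
\[
P_S^f(\mbf{S}(d_1,d_2))\le\frac{m}{d^2}<1=P_S^f(\mbf{Q}^E(d_1,d_2)).
\]
\end{enumerate}
In particular, for every $n\ge1$,
\begin{equation}\label{eq:main}
P_S^{\oplus^2_{2^n}}(\mbf{S}(2^n,2^n))=\frac{1}{2^n}<1=P_S^{\oplus^2_{2^n}}(\mbf{Q}^E(2^n,2^n)).
\end{equation}
\end{theorem}

Equation~\eqref{eq:main} is the Communication Advantage theorem of \cite{GD}. Its first version states the equality for even $n$, and its revision states it for all $n$. Items 2 and 3 contain the general theorem of \cite[Appendix~F]{GD}, whose divisibility conditions for equality imply that $m$ divides $d^2$.

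By Item 1, computing $\oplus^2_{2^n}$ perfectly in any of the weaker networks takes at least $2n$ bits or qubits from each sender, against $n$ qubits in Protocol~\ref{prot}. This is the quadratic advantage in signaling dimension. Moreover, if $m\le 2^{2\gamma n}$ for a fixed $\gamma<1$, the weaker networks succeed with probability at most $2^{-2(1-\gamma)n}$, which is the asymptotic form of the theorem.

\subsection{Minimality and Amplification in the Number of Senders}

Two companion statements in \cite{GD} follow from the same argument. They are not needed for Theorem~\ref{thm:main} and are proved in the appendices. The first says that neither message in Protocol~\ref{prot} can be shortened.

\begin{proposition}\label{prop:minimal}
If $f$ is DCB, then $P_S^f(\mbf{Q}^E(d_1,d_2))\le\min\{d_1,d_2\}^2/|\cZ|$.
\end{proposition}

For a TNC group of order $d^2$, perfect computation in $\mbf{Q}^E$ is therefore possible exactly when $\min\{d_1,d_2\}\ge d$. The proof of necessity in \cite{GD} assumes that neither dimension exceeds $d$. Here the larger dimension is unrestricted.

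\begin{corollary}\label{cor:amplify}
Suppose that $2k$ senders have independent uniform inputs in $\mbb{Z}_{2^n}^2$ and signaling dimension $2^n$ each. The receiver must output the sum of the inputs of Senders $2i-1$ and $2i$ for every $i\le k$. With quantum messages and entanglement within each pair, the optimal success probability is $1$. It is exactly $2^{-nk}$ with unassisted quantum messages, and also with classical messages, whether these are unassisted or assisted by entanglement or non-signaling boxes among the senders.
\end{corollary}

\section{Discussion}

The proof has an operational reading. Suppose that the first message is replaced by white noise, so that the receiver gets $(I/d_1)\otimes\beta^y$. In the weaker networks, this lowers the probability of each outcome by a factor of at most $d_1$. The output is now independent of $x$, so it is correct with probability exactly $1/|\cZ|$. The original success probability was thus at most $d_1/|\cZ|$. With both entanglement and quantum messages the factor can be $d_1^2$, and Protocol~\ref{prot} attains it.

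We have not determined the optimal classical success probability for general DCB functions, or for groups without a subgroup of index $m$. The results of \cite{GD} on noise robustness and key growing are separate from the main theorem and are not treated here.

\section{Methods}\label{sec:methods}

This section proves Theorem~\ref{thm:main}. We write $K\le L$ when $L-K$ is positive semidefinite.

\subsection{Limits of the Weaker Networks}

\begin{lemma}\label{lem:reduction}
For every network in $\mbf{Q}$ or $\mbf{C}^N$, there are states $\beta^y$ on $B$, not depending on $x$, such that $\rho^{x,y}\le I_A\otimes\beta^y$ for all $x,y$.
\end{lemma}
\begin{proof}
In $\mbf{Q}$, we have $\alpha^x\le I_A$, so $\alpha^x\otimes\beta^y\le I_A\otimes\beta^y$. In $\mbf{C}^N$, take $\beta^y=\sum_bP(b|y)\dyad{b}$. Both sides are diagonal, and $P(a,b|x,y)\le\sum_{a'}P(a',b|x,y)=P(b|y)$.
\end{proof}

\begin{proof}[Proof of Item 1]
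By \eqref{eq:inclusions}, Lemma~\ref{lem:reduction} applies to all four families. Fix $y$. As $x$ ranges over $\cX$, the value $f(x,y)$ meets each element of $\cZ$ once, so $\sum_x\Pi_{f(x,y)}=I_{AB}$. Since each $\Pi_z$ is positive semidefinite,
\begin{equation}\label{eq:key}
\sum_x\Tr\big[\Pi_{f(x,y)}\,\rho^{x,y}\big]\ \le\ \sum_x\Tr\big[\Pi_{f(x,y)}\,(I_A\otimes\beta^y)\big]\ =\ \Tr[I_A\otimes\beta^y]\ =\ d_1 .
\end{equation}
Dividing by $|\cX|=|\cZ|$ and averaging over $y$ bounds the success probability by $d_1/|\cZ|$. Exchanging the senders bounds it by $d_2/|\cZ|$.
\end{proof}

\begin{remark}
The bound involving $d_1$ uses only that each $f(\cdot,y)$ is a bijection and that Sender~1 cannot signal to Sender~2. If the inputs are independent and $x$ has distribution $p$, then \eqref{eq:key} bounds the success probability by $d_1\max_xp(x)$. This recovers both theorems of \cite[Appendix~E]{GD}.
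\end{remark}

\subsection{A Classical Strategy from Cosets}

Sending cosets in order to compute a sum goes back to K\"orner and Marton \cite{KM}. For $\oplus_d^2$ with $m=d$, the code below amounts to sending one coordinate and guessing the other, as in \cite{TARGB}.

\begin{proof}[Proof of Item 2]
Let $H$ be a subgroup of index $m$ in $G$. On inputs $g$ and $h$, Sender~1 names the left coset $gH$ and Sender~2 names the right coset $Hh$. Each message takes $m$ values. The receiver forms the set $(gH)(Hh)=gHh$ and outputs a uniformly random element of it. This set has $|H|$ elements and contains $gh$, so the output is correct with probability $1/|H|=m/|G|$. The strategy lies in $\mbf{C}$, and hence in all four families, and it meets the bound of Item~1.

Finally, any divisor $m$ of $d^2$ is a product $uv$ of two divisors of $d$, as one sees prime by prime. The subgroup $u\mbb{Z}_d\times v\mbb{Z}_d$ of $\mbb{Z}_d^2$ then has index $m$.
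\end{proof}

Item 3 is Item 1 together with Theorem~\ref{thm:dnc}. Equation~\eqref{eq:main} is the case $f=\oplus_d^2$ and $d=d_1=d_2=2^n$ of Items 2 and 3. This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Minimality of Dense Network Coding}

Proposition~\ref{prop:minimal} is the network form of a known limit on superdense coding \cite{NS,Moreno}.

\begin{proof}[Proof of Proposition~\ref{prop:minimal}]
In $\mbf{Q}^E$, the marginal $\beta^y=\Tr_A\rho^{x,y}$ does not depend on $x$, because $\mathcal{E}^x$ preserves the trace. Let $W_{q,r}$ be the Weyl operators on $A$. For any operator $K$ on $A$, we have $\sum_{q,r}W_{q,r}KW_{q,r}^\dagger=d_1\Tr[K]\,I_A$. Indeed, the sum over $r$ removes the off-diagonal entries and multiplies the diagonal by $d_1$, and the sum over $q$ adds all cyclic shifts of that diagonal. By linearity,
\[
\sum_{q,r}(W_{q,r}\otimes I_B)\,\rho^{x,y}\,(W_{q,r}\otimes I_B)^\dagger=d_1\,I_A\otimes\beta^y .
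\]
Every term on the left is positive semidefinite, and the term with $q=r=0$ is $\rho^{x,y}$. Hence $\rho^{x,y}\le d_1\,I_A\otimes\beta^y$. With this extra factor, \eqref{eq:key} bounds the success probability by $d_1^2/|\cZ|$. Exchanging the senders gives $d_2^2/|\cZ|$.
\end{proof}

\section{Amplification for More Senders}

A box with several parties is non-signaling if the joint output of any set of parties is independent of the inputs of the others. This covers shared entanglement, as well as independent boxes within the pairs. We merge senders as in \cite[Theorem~1]{DG}.

\begin{proof}[Proof of Corollary~\ref{cor:amplify}]
Running Protocol~\ref{prot} in each pair succeeds with certainty. Running the coset code independently in each pair succeeds with probability $2^{-nk}$. For the upper bound, treat the odd-numbered senders as one sender and the even-numbered senders as another. The result is a network in $\mbf{Q}$ or $\mbf{C}^N$ with $d_1=d_2=2^{nk}$, and the target function is addition in a group of order $2^{2nk}$. Item~1 of Theorem~\ref{thm:main} gives the bound $2^{-nk}$.
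\end{proof}

\end{document}
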